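\documentclass[final,leqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\def\mesh{\mathbb T}
\def\eps{\varepsilon}
\def\A{\mathcal A}
\def\Ah{\widehat{\mathcal A}}
\def\B{\mathcal B}
\def\M{\mathcal M}
\def\HH{\mathcal H}
\def\NN{\mathcal N}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Multilevel Schwarz for radiation transport]{A uniform multilevel Schwarz V-cycle for multigroup radiation transport in media of bounded contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We analyze a multigrid V-cycle for the upwind discontinuous Galerkin discretization of multigroup discrete ordinates transport with isotropic, symmetric scattering. The cycle rediscretizes a transport problem on every level and uses one pre- and one post-smoothing step of a damped Schwarz method on vertex patches. We prove a condition number bound that is independent of the mesh size, the number of levels, the mean free path, the numbers of ordinates and groups, and the strength of the group coupling, which may be singular. The domain is a convex polyhedron with uniformly refined affine meshes. The coefficients are constant on coarse cells, their spatial contrast is bounded, and the total cross sections of the groups are comparable. We also show that, at polynomial degree one, the bound fails if the patches are replaced by single cells.

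\smallskip
\noindent
65N55, 65N30, 65F08, 82D75
\end{abstract}
\maketitle

\section{Introduction}
This paper gives a convergence analysis of a multilevel Schwarz preconditioner for the linear Boltzmann equation with several energy groups. We are interested in a single estimate that covers transparent media, diffusive media and everything in between. In particular, it must cover hierarchies whose coarse cells are optically thick and whose fine cells are optically thin. We assume neither absorption nor elliptic regularity, and one smoothing step suffices.

Our starting point is the work of Lucero Lorca and Kanschat \cite{LK} on reaction-diffusion systems with a singular reaction matrix. Their smoother solves the fully coupled problem on small subdomains, and their coarse problems are obtained by rediscretization. The systems they study are motivated by radiation transport, which they approximate when the mean free path is small. We ask whether the same design can be justified for the transport equation itself.

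There is considerable computational evidence that it can. Spatial multigrid with local transport solves was developed for slabs in \cite{MMMOY}, and with blocks of four cells in two dimensions in \cite{CMMRS}. Lee \cite{Lee} applies multigrid to the integral equation for the scalar flux. Kanschat and Ragusa \cite{KR} combine a modified numerical flux with cell-wise Schwarz smoothers and observe robust iteration counts; multigroup problems are treated in \cite{Thesis}. The method below is assembled from these ideas, although it coincides with none of these algorithms. We know of no earlier proof, in two or three dimensions, that a V-cycle with transport problems on all levels is uniform in both the mesh size and the mean free path.

More is known about diffusion synthetic acceleration \cite{AL}, a two-level method which solves a global diffusion problem in each step. For discontinuous Galerkin (DG) schemes, the thick limit is identified in \cite{GK}, and the accelerated iteration is analyzed in that limit in \cite{HSMT}. Recent analyses concern polytopic DG schemes \cite{CEMP}, heterogeneous slabs \cite{Sch} and several space dimensions \cite{DSA}. Like that theory, we compare transport with diffusion on a single level (lemmas \ref{lem:thick} and \ref{lem:thin}). Such comparisons do not control a V-cycle, because a constant may be lost on every level. The general theories for noninherited forms \cite{BPX,Duan} avoid this loss by requiring an energy-nonincreasing prolongation or additional smoothing. Without such conditions a rediscretized V-cycle can deteriorate geometrically with its depth \cite{Wong}.

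The thin levels are the main difficulty. There the operator couples cells many mesh widths apart, and with finitely many ordinates no velocity averaging is available to make the forms on consecutive levels close. We compare the cycle with an inherited one on an auxiliary hierarchy that is refined only half as fast. Its mesh size is about $\sqrt{\eps h}$, where $\eps$ is the mean free path. On this hierarchy the rediscretization errors decay geometrically, and the rest of the iterate is controlled in $L^2$, where the smoother is dissipative.

The main result is the V-cycle estimate in theorem \ref{thm:main}. It yields the transport solver of theorem \ref{thm:transport}. Both hold for isotropic, symmetric scattering on convex domains, under the bounded contrast assumption \ref{ass:coef}. Theorem \ref{thm:cells} shows that, for the upwind flux, the patches cannot in general be replaced by the single cells used in \cite{LK}. Section \ref{sec:model} describes the equation and its discretization. Section \ref{sec:prec} defines the preconditioner, sets up an abstract framework and proves the estimates.

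\section{Model problem}\label{sec:model}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polyhedron with boundary $\Gamma$. The ordinates $\mu$ form a finite set of unit vectors in $\mathbb R^d$, and $\av{\cdot}$ is an average over this set with positive weights. We assume that it is invariant under $\mu\mapsto-\mu$ and that $\av{\mu\mu^\intercal}=I/d$. The angular fluxes $\psi_\mu:\Omega\to\mathbb R^G$ of $G$ groups satisfy
\begin{equation}\label{eq:bte}
\mu\cdot\nabla\psi_\mu+\sigma\psi_\mu=S\av{\psi}+f\ \text{ in }\Omega,
\qquad \psi_\mu=0\ \text{ on }\Gamma\text{ where }\mu\cdot\boldsymbol n<0.
\end{equation}
Here $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_G)$ contains the total cross sections and $S$ is a symmetric scattering matrix. We call $\Sigma=\sigma-S$ the reaction matrix. Let $\mesh_0$ be a conforming coarse mesh of $\Omega$, consisting either of simplices or of parallelepipeds.

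\begin{assumption}[Bounded contrast]\label{ass:coef}
The matrices $\sigma$ and $S$ are constant on each cell of $\mesh_0$, and $0\le\Sigma\le2\sigma$. There are $\eps>0$, $\beta\ge1$ and a constant positive semidefinite matrix $\Sigma_0$ such that
\[
\eps^{-1}\le\sigma_g(x)\le\beta\eps^{-1}\quad(g=1,\dots,G),
\qquad \Sigma_0\le\Sigma(x)\le\beta\Sigma_0 .
\]
\end{assumption}

Matrix inequalities are meant in the sense of quadratic forms. By Ger\v{s}gorin's theorem, $0\le\Sigma\le2\sigma$ holds whenever $S$ has nonnegative entries and its $g$th row sum is at most $\sigma_g$. Without absorption, $\Sigma$ is a singular M-matrix, and the diffusion approximation $-\nabla\cdot((d\sigma)^{-1}\nabla u)+\Sigma u=f$ is a system of the type studied in \cite{LK}. The mean free path $\eps$ may be arbitrarily small or large. The kernel of $\Sigma_0$ and the ratios of its nonzero eigenvalues are unrestricted.

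We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\HH=L^2(\Omega)^G$. A symmetric operator $X$ is identified with its form $X(u,v)=(Xu,v)$, and we abbreviate $X(u)=\|u\|_X^2=X(u,u)$.

\subsection{Discrete problem}
Let $\mesh_1,\dots,\mesh_L$ be the conforming, shape regular meshes obtained from $\mesh_0$ by uniform refinement. The cell diameters in $\mesh_\ell$ are comparable to, and at most, $h_\ell=2^{-\ell}h_0$. The \emph{optical thickness} of level $\ell$ is
\[
\tau_\ell=h_\ell/\eps .
\]
Fix $p\ge1$. Let $V_\ell\subset\HH$ be the space of discontinuous functions whose components lie in $\mathbb P_p$ on each simplex, or in the affinely mapped space $\mathbb Q_p$ on each parallelepiped. Let $C_\ell=V_\ell\cap H^1_0(\Omega)^G$. The $L^2$-projections onto $V_\ell$ and $C_\ell$ are $Q_\ell$ and $\Pi_\ell$. Gradients are taken cell by cell, and functions in $\HH$ are extended by zero outside $\Omega$.

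Constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\mesh_0$, the shape regularity, $p$, $\beta$ and the damping parameter $\omega$ introduced below. They are independent of $L$, $\eps$, $G$, $\Sigma_0$ and the ordinates.

On a face $F$, let $u^\uparrow$ and $u^\downarrow$ be the upwind and downwind traces for the direction $\mu$, and let $[u]=u^\downarrow-u^\uparrow$. With sums over all interior and boundary faces, the upwind form is
\begin{equation}\label{eq:upwind}
\begin{aligned}
t_\mu(u,v)&=(\mu\cdot\nabla u,v)+\sum_F\int_F|\mu\cdot\boldsymbol n|\,[u]\cdot v^\downarrow\,ds\\
&=-(u,\mu\cdot\nabla v)-\sum_F\int_F|\mu\cdot\boldsymbol n|\,u^\uparrow\cdot[v]\,ds .
\end{aligned}
\end{equation}
Thus $t_\mu(u,v)=t_{-\mu}(v,u)$, and the symmetric part of $t_\mu$ is
\[
J_\mu(u,v)=\frac12\sum_F\int_F|\mu\cdot\boldsymbol n|\,[u]\cdot[v]\,ds .
\]
Set $J=\av{J_\mu}$. Since $1/d=\av{(\mu\cdot\boldsymbol n)^2}\le\av{|\mu\cdot\boldsymbol n|}\le1$, we have $J_\mu(u)\lesssim J(u)\simeq\sum_F\|[u]\|_F^2$. The value of $J(u,v)$ does not change when the mesh is refined.

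Let $T_{\ell,\mu}$ be the operator of $t_\mu$ on $V_\ell$. We drop indices when they are clear. Then $\|(\sigma+T)^{-1}\|\le\eps$, and the discrete trace inequality gives
\begin{equation}\label{eq:lift}
\|T_{\ell,\mu}v-\mu\cdot\nabla v\|^2\lesssim h_\ell^{-1}J_\mu(v)\lesssim h_\ell^{-2}\|v\|^2\qquad\forall v\in V_\ell .
\end{equation}
A \emph{sweep} is an application of
\[
K_\ell=\av{(\sigma+T_{\ell,\mu})^{-1}}Q_\ell .
\]
This operator is symmetric, and it is positive definite on $V_\ell$. The upwind DG discretization of \eqref{eq:bte} is $(\sigma+T_{L,\mu})\psi_\mu=S\av\psi+Q_Lf$. For the scalar flux $\phi=\av\psi\in V_L$ it reads
\begin{equation}\label{eq:discrete}
(K_L^{-1}-S)\phi=Q_Lf .
\end{equation}

The multigrid method works with the operators
\begin{equation}\label{eq:A}
\A_\ell=a_\ell+\Sigma,\qquad a_\ell=\sigma-\sigma K_\ell\sigma .
\end{equation}
They have the form of a reaction-diffusion system with the nonlocal diffusion $a_\ell$. They are defined on all of $\HH$ and leave $V_\ell$ invariant; inverses refer to $V_\ell$. Solving with $\A_\ell$ amounts to solving the level $\ell$ transport problem with scattering matrix $\sigma(\sigma+\Sigma)^{-1}\sigma$ for its emission density $\sigma u$. This matrix equals $S$ if $\Sigma=0$. Theorem \ref{thm:transport} shows that the difference is harmless in general.

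For $u\in\HH$ put $\psi_\mu=(\sigma+T_{\ell,\mu})^{-1}Q_\ell\sigma u$ and $\chi_\mu=u-\psi_\mu$. Then $T\psi_\mu=Q_\ell\sigma\chi_\mu$, so that
\begin{equation}\label{eq:energy}
a_\ell(u,v)=\av{(\sigma\chi_\mu,v)},\qquad a_\ell(u)=\av{e_\mu},\qquad
e_\mu=(\sigma\chi_\mu,\chi_\mu)+J_\mu(\psi_\mu).
\end{equation}
In particular,
\begin{equation}\label{eq:D}
0\le\A_\ell\le D:=\sigma+\Sigma,\qquad D(u)\simeq\eps^{-1}\|u\|^2 .
\end{equation}

\section{Preconditioners}\label{sec:prec}
We first define the method and state the estimates. We then provide the abstract tools, the properties of the discrete problem, and the proof for the V-cycle.

\subsection{Schwarz preconditioners}
For a union $U$ of cells of $\mesh_\ell$, let $V_U$ consist of the functions in $V_\ell$ that vanish outside $U$, and let $R_U$ be multiplication by the indicator function of $U$. Restricting $t_\mu$ to $V_U$ gives the transport problem on $U$ with vacuum inflow. It defines $K_U$, $a_U$ and $\A_U$ on $V_U$ as above, and \eqref{eq:lift}, \eqref{eq:energy} and \eqref{eq:D} hold for these local operators.

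The \emph{patch} of a vertex is the union of the cells containing it. Summing over the patches of all vertices of $\mesh_\ell$, including those on $\Gamma$, we define the additive smoother
\[
\B_\ell=\omega\sum_U\A_U^{-1}R_U\quad(\ell\ge1),\qquad \B_0=\A_0^{-1}.
\]
Let $\nu$ be the number of vertices of a cell, so that $\sum_UR_U=\nu I$. We call $\omega>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\vartheta:=\nu\omega\le1\qquad\text{and}\qquad \A_\ell\le\B_\ell^{-1}\ \text{ on }V_\ell\quad(1\le\ell\le L).
\end{equation}

The V-cycle starts from $\M_0=\A_0^{-1}$. For $\ell\ge1$ and $g\in V_\ell$, it consists of three steps:
\begin{enumerate}
\item pre-smoothing, $x=\B_\ell g$;
\item coarse grid correction, $y=x+\M_{\ell-1}Q_{\ell-1}(g-\A_\ell x)$;
\item post-smoothing, $\M_\ell g=y+\B_\ell(g-\A_\ell y)$.
\end{enumerate}

\begin{thm}\label{thm:main}
In the setting of section \ref{sec:model}, let assumption \ref{ass:coef} hold. There is $\omega_0>0$, depending only on $\Omega$, $\mesh_0$, the shape regularity, $p$ and $\beta$, such that every $\omega\le\omega_0$ is admissible. For every admissible $\omega$,
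\[
c\,\A_L(v,v)\le\A_L(\M_L\A_Lv,v)\le C\,\A_L(v,v)\qquad\forall v\in V_L,
\]
where $c,C>0$ depend only on the same quantities and on $\omega$. In particular, they are independent of $L$, $\eps$, $G$, $\Sigma_0$ and the ordinates.
\end{thm}
The proof is given in section \ref{sec:vcycle}. We first draw the consequence for \eqref{eq:discrete}.

\begin{thm}\label{thm:transport}
Under the hypotheses of theorem \ref{thm:main}, the operators $K_L^{-1}-S$ and $\mathcal C=K_L+K_L\sigma\M_L\sigma K_L$ are symmetric positive definite on $V_L$. The eigenvalues of
\[
\mathcal C(K_L^{-1}-S)=(I+K_L\sigma\M_L\sigma)(I-K_LS)
\]
lie in $[\min\{1,c\},\,3\max\{1,C\}]$.
\end{thm}
\begin{proof}
Let $S'=\sigma(\sigma+\Sigma)^{-1}\sigma$ and $X=\sigma^{-1/2}\Sigma\sigma^{-1/2}$. Then $0\le X\le2$ and $\sigma-S'=\sigma^{1/2}X(I+X)^{-1}\sigma^{1/2}$, so $\Sigma/3\le\sigma-S'\le\Sigma$. By lemmas \ref{lem:thick} and \ref{lem:thin} below, $a_L$ is positive definite, that is, $K_L^{-1}>\sigma$. Hence
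\[
0<K_L^{-1}-S'\le K_L^{-1}-S\le3(K_L^{-1}-S').
\]
Since $S'^{-1}-K_L=\sigma^{-1}\A_L\sigma^{-1}$, the Woodbury identity gives
\[
(K_L^{-1}-S')^{-1}=K_L+K_L\sigma\A_L^{-1}\sigma K_L .
\]
It remains to use $c\A_L^{-1}\le\M_L\le C\A_L^{-1}$.
\end{proof}

Conjugate gradients therefore reduce the energy error in \eqref{eq:discrete} by a given factor in a uniformly bounded number of steps. The inverse $K_L^{-1}$ is never needed, because each search direction is produced as $K_L$ applied to a known vector. Suppose that the cells can be ordered downwind for each ordinate, as on Cartesian meshes. With $N$ ordinates, one step then costs $\mathcal O(GN+G^2)$ operations per fine cell, after a setup of $\mathcal O(GN+G^3)$ per fine cell.

\subsection{Abstract framework}
The two lemmas of this section are reformulations of the theory of subspace corrections \cite{Xu,XZ}. We include proofs because we need to control the intermediate iterates.

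A \emph{path} to $u\in V_\ell$ is a sequence $u^k\in V_k$, $0\le k\le\ell$, with $u^\ell=u$. With $u^{-1}=0$, its \emph{cost} is
\begin{equation}\label{eq:cost}
\sum_{k=0}^\ell\B_k^{-1}(v_k),\qquad v_k=u^k-u^{k-1}+\B_k\A_ku^{k-1}.
\end{equation}
Let $\Phi_\ell(u)$ be the least cost of a path to $u$.

\begin{lem}\label{lem:path}
If $\A_k\le\B_k^{-1}$ for all $k\le\ell$, then $\frac12\Phi_\ell(u)\le\M_\ell^{-1}(u)\le\Phi_\ell(u)$ for $u\in V_\ell$.
\end{lem}
\begin{proof}
Let $E=(I-\B_\ell\A_\ell)|_{V_{\ell-1}}$ and $\overline\B=2\B_\ell-\B_\ell\A_\ell\B_\ell$. The three steps of the cycle give $\M_\ell=\overline\B+E\M_{\ell-1}E^\intercal$. Therefore
\[
\M_\ell^{-1}(u)=\min_{u=v+Ew}\bigl\{\overline\B^{-1}(v)+\M_{\ell-1}^{-1}(w)\bigr\}.
\]
Use induction and $\B_\ell\le\overline\B\le2\B_\ell$.
\end{proof}

The estimate in theorem \ref{thm:main} is thus equivalent to $\Phi_L\simeq\A_L$ on $V_L$. We will prove it by comparison with hierarchies that carry a single form.

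Let $A$ be an inner product on a space containing finite dimensional subspaces $W_0\subset\dots\subset W_n$. Let $d_k$ be an inner product on $W_k$ with $A\le d_k$. Define $P_ks\in W_k$ by $d_k(P_ks,w)=A(s,w)$ for all $w\in W_k$. A \emph{reference path} is a sequence $s^k\in W_k$. With $s^{-1}=0$, its increments are $\delta_k=s^k-s^{k-1}$ and its \emph{size} is
\[
\max_kA(s^k)+\sum_k\bigl(d_k(\delta_k)+d_k(P_ks^{k-1})\bigr).
\]

\begin{assumption}[Stable decomposition]\label{ass:stable}
Every $w\in W_n$ can be written as $w=\sum_kw_k$ with $w_k\in W_k$ and $\sum_kd_k(w_k)\lesssim A(w)$.
\end{assumption}

\begin{assumption}[Strengthened Cauchy-Schwarz inequality]\label{ass:scs}
These components satisfy $|A(y,w_k)|\lesssim2^{-(k-j)/4}d_j(y)^{1/2}d_k(w_k)^{1/2}$ for all $j<k$ and $y\in W_j$.
\end{assumption}

\begin{lem}\label{lem:ref}
\emph{(a)} For any $y_k\in W_k$, the reference path $s^k=(I-P_k)s^{k-1}+y_k$ has size $\lesssim\sum_kd_k(y_k)$.

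\emph{(b)} Under assumptions \ref{ass:stable} and \ref{ass:scs}, every $w\in W_n$ is the end point of a reference path of size $\lesssim A(w)$.
\end{lem}
\begin{proof}
For $y\in W_k$ and $\delta=y-P_ks$ we have $A(s+\delta)-A(s)\le2d_k(P_ks,\delta)+d_k(\delta)$. In other words,
\begin{equation}\label{eq:step}
A\bigl((I-P_k)s+y\bigr)+d_k(P_ks)\le A(s)+d_k(y).
\end{equation}
Summation over $k$ and $\delta_k=y_k-P_ks^{k-1}$ give (a).

For (b), let $E=(I-P_n)\cdots(I-P_0)$ on $W_n$. Given $e\in W_n$, put $e^{-1}=e$, $x_k=P_ke^{k-1}$ and $e^k=e^{k-1}-x_k$. By \eqref{eq:step}, $\sum_kd_k(x_k)\le A(e)-A(Ee)$. Decomposing $e=\sum_kw_k$ as in the assumptions, we obtain
\[
A(e)=\sum_k\Bigl(d_k(x_k,w_k)+\sum_{j<k}A(x_j,w_k)\Bigr)\lesssim\Bigl(\sum_kd_k(x_k)\Bigr)^{1/2}A(e)^{1/2}.
\]
Hence $1-\|E\|_A^2\gtrsim1$. The $P_k$ are $A$-self-adjoint, so $E^*=(I-P_0)\cdots(I-P_n)$. The solution of $(I-EE^*)z=w$ satisfies $A(z)\lesssim A(w)$. Put
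\[
z^n=z,\qquad z^{k-1}=(I-P_k)z^k,\qquad y_k=\bigl(I-(I-P_k)^2\bigr)z^k .
\]
By telescoping, the path in (a) ends at $(I-EE^*)z=w$. Since $0\le P_k\le I$ on $(W_k,d_k)$, we have $d_k(y_k)\le4d_k(P_kz^k)$. Finally, $\sum_kd_k(P_kz^k)\le A(z)$ by \eqref{eq:step}.
\end{proof}

\subsection{Application to the discrete problem}
Besides inverse, trace and local approximation inequalities, we use three standard results. Averaging nodal values \cite{KP} shows that
\begin{equation}\label{eq:avg}
\|v-\Pi_\ell v\|^2\lesssim h_\ell J(v)\qquad\forall v\in V_\ell .
\end{equation}
For $w\in H^1_0(\Omega)^G$ there holds (see \cite{BY,Oswald,Xu})
\begin{equation}\label{eq:bpx}
\sup_\ell\|\nabla\Pi_\ell w\|^2+\sum_\ell h_\ell^{-2}\|w-\Pi_\ell w\|^2\lesssim\|\nabla w\|^2 .
\end{equation}
Integration by parts on the cells of $\mesh_j$ gives, for $j\le k$ (see \cite{Xu}),
\begin{equation}\label{eq:cs}
|(\sigma^{-1}\nabla y,\nabla w)|\lesssim\eps\,2^{-(k-j)/2}\|\nabla y\|\,h_k^{-1}\|w\|\qquad\forall y\in C_j,\ w\in C_k .
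\end{equation}

We note two consequences. For $j\le k$, \eqref{eq:avg} and \eqref{eq:lift} imply
\begin{equation}\label{eq:rough}
\|y-\Pi_ky\|\lesssim2^{-(k-j)/2}\|y\|\qquad\forall y\in V_j .
\end{equation}
By assumption \ref{ass:coef}, $\Sigma=\Sigma_0^{1/2}\Theta\Sigma_0^{1/2}$ with a matrix $\Theta$ that is constant on coarse cells and has norm at most $\beta$. Constant matrices commute with $\Pi_k$. Hence $\Pi_k$ is bounded in $\|\cdot\|_\Sigma$, and \eqref{eq:rough} applied to $\Theta\Sigma_0^{1/2}y$ gives
\begin{equation}\label{eq:react}
|(\Sigma y,z)|\lesssim2^{-(k-j)/2}\|y\|_\Sigma\|z\|_\Sigma\qquad\text{if }y\in V_j,\ \Pi_kz=0 .
\end{equation}

On thick levels we compare $\A_\ell$ with the level-independent form
\[
b(u,v)=\tfrac1d(\sigma^{-1}\nabla u,\nabla v)+J(u,v)+(\Sigma u,v).
\]
The next lemma is a mesh-uniform version of the thick limit found in \cite{GK,HSMT}.

\begin{lem}[Thick levels]\label{lem:thick}
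Let $\tau_\ell\ge1$ and let $U$ be any union of cells of $\mesh_\ell$, possibly $\Omega$. Then, for $u,v\in V_U$,
\[
\A_U(u)\simeq b(u),\qquad|\A_U(u,v)-b(u,v)|\lesssim\tau_\ell^{-1/2}\|u\|_b\|v\|_b .
\]
\end{lem}
\begin{proof}
The reaction terms agree, so we may take $\Sigma=0$. The identity $\sigma-\sigma(\sigma+T)^{-1}\sigma=T-T(\sigma+T)^{-1}T$ gives
\[
a_U(u,v)=J(u,v)-\av{\bigl((\sigma+T_\mu)^{-1}T_\mu u,T_{-\mu}v\bigr)}.
\]
By \eqref{eq:lift}, $\eps^{1/2}\|T_\mu u-\mu\cdot\nabla u\|\lesssim\tau_\ell^{-1/2}\|u\|_b$. Moreover,
\[
\|(\sigma+T)^{-1}-\sigma^{-1}\|=\|(\sigma+T)^{-1}T\sigma^{-1}\|\lesssim\eps/\tau_\ell .
\]
Inserting these estimates and using $\av{\mu\mu^\intercal}=I/d$ proves the second claim, and with it $\A_U\lesssim b$.

Conversely, write $u=\chi+\psi$ as in \eqref{eq:energy}, where now $\chi\in V_U$ and $T\psi=\sigma\chi$. The inverse inequality and \eqref{eq:lift} yield
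\[
\eps\|\mu\cdot\nabla u\|^2+J_\mu(u)\lesssim(\eps h_\ell^{-2}+h_\ell^{-1}+\eps^{-1})\|\chi\|^2+(1+\eps h_\ell^{-1})J_\mu(\psi)\lesssim e_\mu .
\]
Averaging over $\mu$ gives $b(u)\lesssim a_U(u)$.
\end{proof}

On thin levels the appropriate quantity is
\[
\NN(u)=\inf_{w\in H^1_0(\Omega)^G}\bigl\{\eps^{-1}\|u-w\|^2+\eps\|\nabla w\|^2\bigr\}.
\]

\begin{lem}[Thin levels]\label{lem:thin}
If $\tau_\ell\le2$, then $a_\ell(u)\simeq\NN(u)$ for all $u\in\HH$.
\end{lem}
\begin{proof}
For $s\in C_\ell$ we have $Ts=\mu\cdot\nabla s$, so the function $\chi_\mu$ associated with $s$ is
\begin{equation}\label{eq:chi}
\chi_\mu=s-(\sigma+T)^{-1}\sigma s=(\sigma+T)^{-1}\mu\cdot\nabla s .
\end{equation}
Since $s$ has no jumps, $e_\mu=((\sigma+T)\chi_\mu,\chi_\mu)\le\eps\|\nabla s\|^2$. Take $s=\Pi_\ell w$. Using $a_\ell\le\sigma$, \eqref{eq:bpx} and $h_\ell\le2\eps$, we get
\[
a_\ell(u)\lesssim\eps^{-1}\|u-s\|^2+\eps\|\nabla s\|^2\lesssim\eps^{-1}\|u-w\|^2+\eps\|\nabla w\|^2 .
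\]

For the converse, let $v\in H^1(\mathbb R^d)^G$ and $|v|_\eps^2=\eps^{-1}\|v\|_{\mathbb R^d}^2+\eps\|\nabla v\|_{\mathbb R^d}^2$. Write $u=\chi+\psi$ as in \eqref{eq:energy}. Integration by parts on each cell and $(T\psi,v)=t_\mu(\psi,Q_\ell v)$ give
\[
-(\psi,\mu\cdot\nabla v)=(T\psi,v)+\sum_F\int_F|\mu\cdot\boldsymbol n|\,[\psi]\cdot\bigl(v-(Q_\ell v)^\downarrow\bigr)\,ds ,
\]
where $(Q_\ell v)^\downarrow=0$ on the outflow boundary. The sum is bounded by a multiple of $J_\mu(\psi)^{1/2}(h_\ell^{1/2}\|\nabla v\|+\|v\|_\Gamma)$, and $\|v\|_\Gamma^2\lesssim\|v\|_{\mathbb R^d}\|\nabla v\|_{\mathbb R^d}\le|v|_\eps^2$. Also $\|T\psi\|\lesssim\eps^{-1}\|\chi\|\le\eps^{-1/2}e_\mu^{1/2}$. Hence $|(u,\mu\cdot\nabla v)|\lesssim e_\mu^{1/2}|v|_\eps$. Multiplying by $\mu_i$ and averaging, we find
\[
|(u,\partial_iv)|\lesssim a_\ell(u)^{1/2}|v|_\eps\qquad(i=1,\dots,d).
\]

Let $w\in H^2(\mathbb R^d)^G$ solve $w-\eps^2\Delta w=u$, and set
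\[
Y=\eps^{-1}\|u-w\|_{\mathbb R^d}^2+\eps\|\nabla w\|_{\mathbb R^d}^2 .
\]
For $v_i=\eps\partial_iw$ we have $-\sum_i(u,\partial_iv_i)=Y=\sum_i|v_i|_\eps^2$. Thus $Y\lesssim a_\ell(u)$.

It remains to cut $w$ off near $\Gamma$. Cover the strip $\Lambda=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\eps\}$ by balls of radius $2\eps$ with centers on $\Gamma$ and bounded overlap. By convexity, at least half of each ball lies outside $\Omega$, where $u=0$. Poincar\'e's inequality on these balls gives $\eps^{-1}\|w\|_\Lambda^2\lesssim Y$. The function $\min\{1,\operatorname{dist}(\cdot,\Gamma)/\eps\}\,w$ then shows that $\NN(u)\lesssim Y$.
\end{proof}

We turn to the smoother. For thick levels define
\[
\|v\|_\ell^2=b(v)+\eps h_\ell^{-2}\|v\|^2 .
\]

\begin{lem}[Smoother]\label{lem:smoother}
Let $\ell\ge1$ and $v\in V_\ell$. With constants independent of $\omega$:

\emph{(a)} If $\tau_\ell\ge1$, then $\omega\B_\ell^{-1}(v)\simeq\|v\|_\ell^2$.

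\emph{(b)} If $\tau_\ell\le1$, then $\omega\B_\ell^{-1}(v)\simeq\|v\|_D^2$ and $\|\B_\ell Dv-\vartheta v\|_D\lesssim\omega\tau_\ell\|v\|_D$.

\noindent Consequently, $\omega_0$ exists as claimed in theorem \ref{thm:main}.
\end{lem}
\begin{proof}
Let $U$ be a patch and $z\in V_U$. A line with direction $\mu$ meets a bounded number of cells of $U$, along a total length $\lesssim h_\ell$, and $z$ vanishes on the rest of it. On almost every such line, $|z|^2\lesssim h_\ell\int|\mu\cdot\nabla z|^2+\sum|[z]|^2$. Integrating along the line and then over all parallel lines gives
\begin{equation}\label{eq:line}
\|z\|^2\lesssim h_\ell^2\|\mu\cdot\nabla z\|^2+h_\ell J_\mu(z).
\end{equation}

(a) We have $\omega\B_\ell^{-1}(v)=\min\sum_U\A_U(v_U)$, the minimum being over all splittings $v=\sum_Uv_U$ with $v_U\in V_U$. By lemma \ref{lem:thick} and \eqref{eq:line}, $\A_U(v_U)\simeq\|v_U\|_\ell^2$. Bounded overlap gives $\|v\|_\ell^2\lesssim\omega\B_\ell^{-1}(v)$.

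For the opposite bound, let $\theta_U$ be the hat function of the vertex of $U$, and let $v_U$ be the cell-wise Lagrange interpolant of $\theta_Uv$. On each cell, the $L^2$-norm and the $\Sigma$-seminorm of $v_U$ are bounded by multiples of those of $v$. On each face, $[v_U]$ is the interpolant of $\theta_U[v]$. With the inverse inequality we obtain $\sum_U\|v_U\|_\ell^2\lesssim\|v\|_\ell^2$.

(b) Write $z=\chi+\psi$ as in \eqref{eq:energy} for the local problem. By \eqref{eq:line} and \eqref{eq:lift}, $\|\psi\|^2\lesssim h_\ell^2\|T\psi\|^2+h_\ell(T\psi,\psi)$. Hence
\[
\|\psi\|\lesssim h_\ell\|T\psi\|\lesssim\tau_\ell\|\chi\| .
\]
This gives $\|z\|\lesssim\|\chi\|$, and thus $\A_U\simeq D$ on $V_U$. It also gives $0\le D(z)-\A_U(z)=\av{(\sigma\psi,z)}\lesssim\tau_\ell D(z)$. Therefore $\A_U^{-1}\simeq D^{-1}$ and $\|\A_U^{-1}D-I\|_D\lesssim\tau_\ell$ on $V_U$. Both claims follow by summing over the patches and using $\sum_UR_U=\nu I$.

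In either case $\A_\ell\lesssim\omega\B_\ell^{-1}$, by lemma \ref{lem:thick} or by \eqref{eq:D}. This proves the last statement.
\end{proof}

The last lemma of this section says that sweeps on different thin levels agree on data that are resolved at the scale $\sqrt{\eps h}$.

\begin{lem}[A common approximation of sweeps]\label{lem:sweep}
Let $n\le k$, $\tau_k\le2$ and $(\eps h_k)^{1/2}\le t\le h_n$, and put $\gamma=(t/h_n)^{1/2}$. For each $f\in V_n$ and each $\mu$ there is $y\in H^1_0(\Omega)^G$, vanishing on all faces of $\mesh_n$, such that
\[
\|(\sigma+T_{i,\mu})^{-1}f-y\|+t\|\nabla y\|\lesssim\gamma\eps\|f\|\qquad\text{for all }i\ge k .
\]
\end{lem}
\begin{proof}
The groups decouple, so let $G=1$. Let $\zeta(x)$ be the minimum of $1$ and $t^{-1}$ times the distance from $x\in\Omega$ to the faces of $\mesh_n$, and let $\zeta=0$ outside $\Omega$. The set $\Lambda=\{x\in\Omega:\zeta(x)<1\}$ occupies a fraction $\lesssim\gamma^2$ of each cell of $\mesh_n$. Inverse inequalities give
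\[
\|f\|_\Lambda+t\|\nabla(\zeta f)\|\lesssim\gamma\|f\| .
\]
The functions $\zeta f$ and $\sigma'=\eps^{-1}+\zeta(\sigma-\eps^{-1})\ge\eps^{-1}$ are Lipschitz on $\mathbb R^d$. Define
\[
q(x)=\int_0^\infty\exp\Bigl(-\int_0^r\sigma'(x-r'\mu)\,dr'\Bigr)(\zeta f)(x-r\mu)\,dr .
\]
Then $q\in H^1(\mathbb R^d)$ and $\mu\cdot\nabla q+\sigma'q=\zeta f$. By convexity, $q$ vanishes on the inflow boundary.

We first show that $q$ does not concentrate on $\Lambda$. Let $f^*(x)$ be the maximum of $|\zeta f|$ on the ball of radius $h_n$ about $x$, and let $q^*(x)=\int_0^\infty e^{-r/\eps}f^*(x-r\mu)\,dr$. Then $\|q^*\|_{\mathbb R^d}\le\eps\|f^*\|_{\mathbb R^d}\lesssim\eps\|f\|$. If $x$ and $x'$ lie in the same cell of $\mesh_n$, then $|q(x')|\le q^*(x)$. Hence
\[
\|q\|_\Lambda\lesssim\gamma\eps\|f\| .
\]
Differentiate the equation for $q$. Since $\nabla\sigma'$ vanishes outside $\Lambda$ and $|\nabla\sigma'|\lesssim(\eps t)^{-1}$, the energy estimate on $\mathbb R^d$ gives
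\[
t\|\nabla q\|\le t\eps\bigl(\|\nabla(\zeta f)\|+\|q\nabla\sigma'\|\bigr)\lesssim\gamma\eps\|f\| .
\]
In $\Omega$, the function $f'=\mu\cdot\nabla q+\sigma q=\zeta f+(\sigma-\sigma')q$ satisfies $\|f-f'\|\lesssim\gamma\|f\|$. Thus $q_i=(\sigma+T_i)^{-1}Q_if'$ differs from $(\sigma+T_i)^{-1}f$ by at most a multiple of $\gamma\eps\|f\|$.

Next we apply the classical upwind error estimate \cite{JP}. Put $\rho=q-Q_iq$ and $e=Q_iq-q_i$. The function $\rho$ is orthogonal to $\sigma e$ and to $\mu\cdot\nabla e$. Consistency and the second line of \eqref{eq:upwind} therefore give
\[
(\sigma e,e)+J_\mu(e)=\sum_F\int_F|\mu\cdot\boldsymbol n|\,\rho^\uparrow[e]\,ds\lesssim h_i^{1/2}\|\nabla q\|\,J_\mu(e)^{1/2}.
\]
As $h_i\le2\eps$, it follows that $\|q-q_i\|\lesssim(\eps h_i)^{1/2}\|\nabla q\|\le t\|\nabla q\|$. Finally, $y=\zeta q$ satisfies $\|q-y\|+t\|\nabla y\|\lesssim\|q\|_\Lambda+t\|\nabla q\|$.
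\end{proof}

\subsection{Multigrid V-cycle preconditioner}\label{sec:vcycle}
Let $\omega$ be admissible. Let $m$ be the last level $\ell\le L$ with $\tau_\ell\ge1$, and set $m=0$ if there is none. We first treat the levels up to $m$.

\begin{lem}\label{lem:thickcycle}
There holds $\Phi_m(u)\simeq\A_m(u)$ for all $u\in V_m$.
\end{lem}
\begin{proof}
Since $\Phi_0=\A_0$, we may assume $m\ge1$. Then $\sum_{k\le m}\tau_k^{-1/2}\lesssim1$.

\emph{The bound $\A_m\lesssim\Phi_m$.} Consider any path. Inequality \eqref{eq:step} with $A=\A_k$ and $d_k=\B_k^{-1}$, followed by lemma \ref{lem:thick} on levels $k$ and $k-1$, gives
\[
\A_k(u^k)\le\A_k(u^{k-1})+\B_k^{-1}(v_k)\le(1+C'\tau_k^{-1/2})\A_{k-1}(u^{k-1})+\B_k^{-1}(v_k).
\]
The product of the factors is bounded, which proves the claim.

\emph{The bound $\Phi_m\lesssim\A_m$.} We use the reference hierarchy $A=b$, $W_k=C_k$, $d_k=\|\cdot\|_k^2$ for $k\le m$. For $w\in C_m$ let $w_k=(\Pi_k-\Pi_{k-1})w$, with $\Pi_{-1}=0$. Assumption \ref{ass:stable} follows from \eqref{eq:bpx}, Friedrichs' inequality and $\sum_k\Sigma_0(w_k)=\Sigma_0(w)$. Assumption \ref{ass:scs} follows from \eqref{eq:cs} and \eqref{eq:react}.

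For $v\in V_k$ and $v'=v-\Pi_kv$ we have $J(v')=J(v)$. With \eqref{eq:avg} this yields
\begin{equation}\label{eq:vprime}
\eps\|\nabla v'\|^2\lesssim\eps h_k^{-2}\|v'\|^2\lesssim\tau_k^{-1}J(v),\qquad\|v'\|_k\lesssim\|v\|_b .
\end{equation}
Given $u\in V_m$, lemma \ref{lem:ref}(b) therefore provides a reference path $s^k$ to $\Pi_mu$ of size $\lesssim b(u)$. Take $u^k=s^k$ for $k<m$ and $u^m=u$. By lemma \ref{lem:smoother}(a) and \eqref{eq:vprime}, the cost of this path is at most a multiple of
\[
b(u)+\sum_{k=1}^m\ \sup_{v\in V_k}\frac{\A_k(s^{k-1},v)^2}{\|v\|_k^2}.
\]
Since $s^{k-1}=\sum_{j<k}\delta_j$ has no jumps,
\[
b(s^{k-1},v)=d_k(P_ks^{k-1},\Pi_kv)+\tfrac1d(\sigma^{-1}\nabla s^{k-1},\nabla v')+\sum_{j<k}(\Sigma\delta_j,v').
\]
Lemma \ref{lem:thick}, \eqref{eq:vprime} and \eqref{eq:react} now give
\[
\frac{|\A_k(s^{k-1},v)|}{\|v\|_k}\lesssim\|P_ks^{k-1}\|_k+\tau_k^{-1/2}\|s^{k-1}\|_b+\sum_{j<k}2^{-(k-j)/2}\|\delta_j\|_j .
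\]
The sum over $k$ of the squares is bounded by a multiple of the size of the reference path. Hence $\Phi_m(u)\lesssim b(u)\simeq\A_m(u)$.
\end{proof}

If $m=L$, this proves the theorem. Assume from now on that $m<L$, so that $\tau_m<2$ and $\tau_k<1$ for $k>m$. Put $A=\A_L$ and $\Ah_k=D^{-1}\A_k$. The operators $\Ah_k$ are self-adjoint in the inner product $D$, with spectrum in $[0,1]$. By lemma \ref{lem:thin},
\begin{equation}\label{eq:same}
\A_k(u)\simeq A(u)\le D(u)\qquad\forall u\in\HH,\quad m\le k\le L .
\end{equation}

The second reference hierarchy is indexed by $k=m,\dots,L$. If $\tau_0\ge1$, we set
\[
W_k=C_{n(k)},\qquad n(k)=m+\lfloor(k-m)/2\rfloor ,
\]
so that $h_{n(k)}^2\ge h_mh_k\ge\eps h_k$. If $\tau_0<1$, we set $W_k=\{0\}$. Let $Z_k$ be the $D$-orthogonal projection onto $W_k$. We choose $d_m=A$ and $d_k=D/\vartheta$ for $k>m$. Then $A\le d_k$, and $P_k=\vartheta Z_k\Ah_L$ for $k>m$.

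If $\tau_0\ge1$, then $h_m\simeq\eps$. The inverse inequality and \eqref{eq:bpx} give
\begin{equation}\label{eq:split}
\eps^{-1}\|u-\Pi_mu\|^2+\eps\|\nabla\Pi_mu\|^2\lesssim\NN(u)\lesssim A(u)\qquad\forall u\in\HH .
\end{equation}
If $\tau_0<1$, Friedrichs' inequality gives $\eps^{-1}\|u\|^2\lesssim\NN(u)$. In both cases,
\begin{equation}\label{eq:wap}
\|(I-Z_k)u\|_D\lesssim\|u\|_A,\qquad\|Z_ku\|_A\lesssim\|u\|_A\qquad\forall u\in\HH .
\end{equation}

\begin{lem}[Consistency on the slow hierarchy]\label{lem:cons}
Let $m\le j\le k\le L$, $s\in W_j$ and $v\in\HH$. Then
\begin{align}
\|(I-Z_k)\Ah_Ls\|_D&\lesssim2^{-(k-j)/4}d_j(s)^{1/2},\label{eq:cons1}\\
\bigl|D\bigl((\Ah_k-Z_k\Ah_L)s,v\bigr)\bigr|&\lesssim2^{-(k-j)/4}d_j(s)^{1/2}\|v\|_A .\label{eq:cons2}
\end{align}
\end{lem}
\begin{proof}
Only the case $\tau_0\ge1$ needs a proof. Put $n=n(j)$ and $t=h_{n(k)}$, so that $\gamma=(t/h_n)^{1/2}\lesssim2^{-(k-j)/4}$. Let $\chi_i$ be the function \eqref{eq:chi} on level $i\in\{k,L\}$. We write it as $\chi_i=s_*+(\sigma+T_i)^{-1}f$, where
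\[
(s_*,f)=(0,\mu\cdot\nabla s)\ \text{ if }j=m,\qquad(s_*,f)=(s,-\sigma s)\ \text{ if }j>m .
\]
In both cases $f\in V_n$ and $\eps\|f\|^2\lesssim d_j(s)$; for $j=m$ this is \eqref{eq:split}. Lemma \ref{lem:sweep} gives
\begin{equation}\label{eq:chisplit}
\chi_i=s_*+y+\rho_i,\qquad\|\rho_i\|+t\|\nabla y\|\lesssim\gamma\eps^{1/2}d_j(s)^{1/2}.
\end{equation}

By \eqref{eq:energy},
\[
\Ah_Ls=D^{-1}(\sigma s_*+\Sigma s)+D^{-1}\sigma\av{y}+D^{-1}\sigma\av{\rho_L}.
\]
We bound the $D$-distance of each term from $W_k=C_{n(k)}$. The first term lies in $V_n$. It equals $s$ if $j>m$, and its $D$-norm is at most $\|s\|_\Sigma$ if $j=m$. So \eqref{eq:rough} applies. The second term lies in $H^1_0(\Omega)^G$, because $y$ vanishes on the faces across which the bounded matrix $D^{-1}\sigma$ jumps. So \eqref{eq:bpx} and \eqref{eq:chisplit} apply. The third term is itself small, by \eqref{eq:chisplit}. Each distance is $\lesssim\gamma\,d_j(s)^{1/2}$, which proves \eqref{eq:cons1}.

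Next let $\bar v=\Pi_mv$. By \eqref{eq:chi} and $T_{i,-\mu}\bar v=-\mu\cdot\nabla\bar v$,
\[
(\sigma\chi_i,\bar v)=(\mu\cdot\nabla s,\bar v)+(\chi_i,\mu\cdot\nabla\bar v).
\]
The first term on the right does not depend on $i$. Therefore
\[
\A_k(s,v)-\A_L(s,v)=\av{\bigl(\rho_k-\rho_L,\ \sigma(v-\bar v)+\mu\cdot\nabla\bar v\bigr)}.
\]
By \eqref{eq:chisplit} and \eqref{eq:split}, its modulus is $\lesssim\gamma\,d_j(s)^{1/2}\|v\|_A$. The remaining part of \eqref{eq:cons2} is $D((I-Z_k)\Ah_Ls,(I-Z_k)v)$, which is bounded by \eqref{eq:cons1} and \eqref{eq:wap}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Lemma \ref{lem:smoother} provides $\omega_0$. By lemmas \ref{lem:path} and \ref{lem:thickcycle}, it remains to prove $\Phi_L\simeq A$ on $V_L$ when $m<L$.

For a reference path $s^m,\dots,s^K$ with increments $\delta_m=s^m,\delta_{m+1},\dots,\delta_K$, put
\[
g_k=(\Ah_k-Z_k\Ah_L)s^{k-1},\qquad\alpha_k=\sum_{m\le j<k}2^{-(k-j)/4}d_j(\delta_j)^{1/2}.
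\]
Applying \eqref{eq:cons2} to each increment, and then Young's inequality for convolutions, we get
\begin{equation}\label{eq:defect}
|D(g_k,v)|\lesssim\alpha_k\|v\|_A\quad\forall v\in\HH,\qquad
\sum_{m<k\le K}\alpha_k^2\lesssim\sum_{m\le j<K}d_j(\delta_j).
\end{equation}
In particular $\|g_k\|_D\lesssim\alpha_k$, since $A\le D$.

\emph{The bound $\Phi_L\lesssim A$.} For $w\in W_L$ let $w_m=Z_mw$ and $w_k=(Z_k-Z_{k-1})w$ for $k>m$. Since $\sum_{k>m}D(w_k)=D(w-Z_mw)$, assumption \ref{ass:stable} follows from \eqref{eq:wap}. For $y\in W_j$ and $j<k$ we have $A(y,w_k)=D((I-Z_{k-1})\Ah_Ly,w_k)$, so assumption \ref{ass:scs} follows from \eqref{eq:cons1}.

Given $u\in V_L$, lemma \ref{lem:ref}(b) and \eqref{eq:wap} provide a reference path to $Z_Lu$ of size $\lesssim A(u)$. By lemma \ref{lem:thickcycle} and \eqref{eq:same}, there is a path $u^0,\dots,u^m$ to $s^m$ of cost $\lesssim A(u)$. Continue it by $u^k=s^k$ for $m<k<L$ and $u^L=u$. By lemma \ref{lem:smoother}(b), the additional cost is at most a multiple of
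\[
D(u-Z_Lu)+\sum_{k>m}\bigl(D(\delta_k)+D(\Ah_ks^{k-1})\bigr).
\]
As $\Ah_ks^{k-1}=\vartheta^{-1}P_ks^{k-1}+g_k$, this is $\lesssim A(u)$ by \eqref{eq:wap} and \eqref{eq:defect}.

\emph{The bound $A\lesssim\Phi_L$.} Let $u^0,\dots,u^L$ be any path and let $\Phi$ be its cost. Lemma \ref{lem:thickcycle} and \eqref{eq:same} give $A(u^m)\lesssim\Phi$. For $k>m$ we rewrite \eqref{eq:cost} as
\[
u^k=E_ku^{k-1}+\tilde v_k,\qquad E_k=I-\vartheta\Ah_k,\qquad
\tilde v_k=v_k+(\vartheta-\B_kD)\Ah_ku^{k-1}.
\]
Lemma \ref{lem:smoother}(b) and $D(\Ah_ku)\le\A_k(u)$ imply
\begin{equation}\label{eq:vt}
D(\tilde v_k)\lesssim\B_k^{-1}(v_k)+\tau_k^2A(u^{k-1}).
\end{equation}
Fix $K$ with $m\le K\le L$ and put $X_K=A(u^m)+\sum_{m<k\le K}D(\tilde v_k)$. We claim that $A(u^K)\lesssim X_K$.

Split $u^k=s^k+r^k$, where
\[
s^m=Z_mu^m,\qquad s^k=(I-P_k)s^{k-1}+Z_k\tilde v_k .
\]
By lemma \ref{lem:ref}(a) and \eqref{eq:wap}, the reference path $s^m,\dots,s^K$ has size $\lesssim X_K$, and $D(r^m)\lesssim X_K$. The remainder obeys
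\[
r^k=E_kr^{k-1}+f_k,\qquad f_k=(I-Z_k)\tilde v_k-\vartheta g_k .
\]
Let $\lambda_k=\|\tilde v_k\|_D+\alpha_k$. By \eqref{eq:wap}, \eqref{eq:defect} and \eqref{eq:same},
\[
|D(f_k,v)|\lesssim\lambda_k\,\A_k(v)^{1/2}\quad\forall v\in\HH,\qquad\|f_k\|_D\lesssim\lambda_k .
\]
Since $0\le\vartheta\Ah_k\le I$, we have $D(E_kr)\le D(r)-\vartheta\A_k(r)$ and $\A_k(E_kr)\le\A_k(r)$. Consequently,
\begin{align*}
D(r^k)&\le D(r^{k-1})-\vartheta\A_k(r^{k-1})+C'\lambda_k\,\A_k(r^{k-1})^{1/2}+C'\lambda_k^2\\
&\le D(r^{k-1})+C''\lambda_k^2 .
\end{align*}
Summation and \eqref{eq:defect} give $A(r^K)\le D(r^K)\lesssim X_K$. Together with $A(s^K)\lesssim X_K$, this proves the claim.

Inserting \eqref{eq:vt}, we arrive at
\[
A(u^K)\lesssim\Phi+\sum_{m<k\le K}\tau_k^2A(u^{k-1})\qquad(m\le K\le L).
\]
Since $\sum_{k>m}\tau_k^2\le4/3$, the discrete Gronwall inequality yields $A(u^L)\lesssim\Phi$.
\end{proof}

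\subsection{Cell-wise subdomains}
In the form $b$, jumps are penalized $\tau_\ell$ times more strongly than in a standard interior penalty method. This is why the smoother needs patches.

\begin{thm}\label{thm:cells}
In the setting of section \ref{sec:model}, let $p=1$, $G=1$, $\Sigma=0$, $L\ge2$ and $\tau_L\ge1$. Define $\B_\ell$ with single cells in place of patches, and with any $\omega>0$ such that $\A_\ell\le\B_\ell^{-1}$ on all levels. Then the condition number of $\M_L\A_L$ is $\gtrsim h_L/\eps$, with a constant independent of $\omega$.
\end{thm}
\begin{proof}
Let $v$ be supported on one cell $\kappa\in\mesh_L$. By lemma \ref{lem:thick}, and because $p=1$,
\[
\A_L(v)\simeq\A_\kappa(v)\gtrsim\|v\|_{\partial\kappa}^2\gtrsim h_L^{-1}\|v\|^2 .
\]
Hence $\B_L\lesssim\omega h_L$. Since $\M_L\ge\B_L$, we also get $\lambda_{\max}(\M_L\A_L)\gtrsim\omega$.

Let $w\in C_L$ be the hat function of an interior vertex, and let $f=w-Q_{L-1}w$. On the cells of $\mesh_{L-1}$ where $w$ does not vanish identically, it is not a polynomial. Scaling gives $\|f\|\simeq\|w\|$. Since $w$ has no jumps,
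\[
\A_L^{-1}(f)\ge\frac{(f,w)^2}{\A_L(w)}\gtrsim\eps^{-1}h_L^2\|f\|^2 .
\]

The first part of the proof of lemma \ref{lem:thickcycle} uses no property of the smoother except $\A_\ell\le\B_\ell^{-1}$. It shows that $\A_L\simeq\A_{L-1}\lesssim\M_{L-1}^{-1}$ on $V_{L-1}$. As $Q_{L-1}f=0$, the recursion for $\M_L$ in the proof of lemma \ref{lem:path} gives
\begin{align*}
\M_L(f)&\le2\B_L(f)+\M_{L-1}(Q_{L-1}\A_L\B_Lf)\\
&\lesssim\B_L(f)+\A_L(\B_Lf)\lesssim\omega h_L\|f\|^2 .
\end{align*}
Thus $\lambda_{\min}(\M_L\A_L)\le\M_L(f)/\A_L^{-1}(f)\lesssim\omega\eps/h_L$.
\end{proof}

This does not conflict with the experiments in \cite{KR}, which use a different stabilization of the numerical flux.

\section{Conclusions}
Local solves of the coupled problem, combined with rediscretized coarse levels, give a uniform preconditioner for multigroup transport with isotropic, symmetric scattering in convex media of bounded contrast. One damped smoothing step on vertex patches is enough, wherever the mean free path lies relative to the mesh hierarchy and however singular the group coupling is. For the upwind scheme of degree one, additive smoothing on single cells is not enough.

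The constants are not explicit, and we report no computations. They depend on the contrast $\beta$, so the estimate is not uniform for voids next to opaque regions or for groups with very different total cross sections. These cases, and anisotropic or nonsymmetric scattering, remain open for this V-cycle.

\end{document}
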